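\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Gs}{\mathsf G}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Vis}{\operatorname{Vis}}
\newcommand{\vv}{\operatorname{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{The Memory--Approximation Tradeoff of the\\ Random Graph Alignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Gong and Huang showed that $\sqrt{8/9}$ is the best ratio that online algorithms achieve when aligning two independent Erd\H{o}s--R\'enyi graphs of density $p\gg\sqrt{\log n/n}$. We allow the algorithm to revise its decisions and to read the input many times, and we find the best ratio for every memory budget between the size of the output and the size of the input. If passes times memory is $n^{2+\kappa+o(1)}p^2$ and is $o(n^2p\log(1/p))$, the best ratio is an explicit function $\beta(\kappa)$, and one pass attains it. We have $\beta(0)=\sqrt{8/9}<\beta(\kappa)$ for $\kappa>0$. In particular, for $p=n^{-o(1)}$ the online threshold cannot be beaten until the budget is a constant fraction of the entropy of the graph. The hardness result is unconditional and holds for general multiparty communication protocols.
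\end{abstract}

\section{Introduction and main results}

The \emph{graph alignment problem} asks for the relabelling of one graph that makes it share the most edges with another. We study it on random inputs. Let $G,\Gs$ be independent $\mathbf G(n,p)$ graphs on $[n]$. The centered overlap of a permutation $\pi$ is
\[
\widetilde{\operatorname O}(\pi)=\sum_{u<v}G_{uv}\Gs_{\pi(u)\pi(v)}-\binom n2p^2 .
\]
Throughout the paper,
\[
\sqrt{\log n/n}\ll p\le 1/2,\qquad q=p(1-p),\qquad D=q\sqrt{n^3\log n},
\]
and $\operatorname S_\beta(G,\Gs)$ is the set of permutations with $\widetilde{\operatorname O}(\pi)\ge\beta D$.

For $p=o(1)$, Du, Gong and Huang \cite{DGH} proved that the maximum of $\widetilde{\operatorname O}$ is $(1+o(1))D$ with high probability. They also studied \emph{online} algorithms. Such an algorithm knows $\Gs$, receives the rows $(G_{uv})_{u<v}$ for $v=1,\dots,n$, and must fix $\pi(v)$ when row $v$ arrives. Their Theorem~1.4 states that an online algorithm exceeds the ratio $\sqrt{8/9}+\varepsilon$ only with probability $\exp(-\Omega(n\log n))$ on typical inputs, and that a greedy algorithm reaches $\sqrt{8/9}-\varepsilon$ if $p\le(\log n)^{-4}$.

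That hardness proof depends on decisions being irrevocable. It does not apply to an algorithm that keeps its options open or reads $G$ a second time. We remove both restrictions and limit only the memory.

\begin{definition}[Streaming algorithms]
A streaming algorithm reads the rows of $G$ in order, in one or more \emph{passes}. Its \emph{memory} is the largest number of bits that it keeps from one row to the next. It has unlimited computing power, and free access to $\Gs$, to its position in the stream and to a random string. After the last pass it outputs a permutation.
\end{definition}

For $0\le\kappa\le1$ define
\begin{equation}\label{eq-beta}
\psi_r(t,\delta)=\delta\sqrt{2t(1-r)}+\delta\sqrt{r\delta},\qquad
\beta(\kappa)=\sup_{0\le\theta<1,\ 0\le r\le\kappa/2}\frac{\psi_r(\theta,1-\theta)}{1-\theta^{3/2}} .
\end{equation}

\begin{thm}\label{thm-main}
Let $\Sigma=\Sigma_n$ satisfy
\[
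n\log n\ll\Sigma\ll n^2p\log(1/p),\qquad \max\{\Sigma,n^2p^2\}=n^{2+\kappa+o(1)}p^2,
\]
so that $0\le\kappa\le1/2$. For every $\varepsilon>0$ the following hold.

\noindent\emph{(i)} There is a one-pass algorithm $\mathcal A$ with memory $\Sigma$ such that
\[
\Pb\big[\mathcal A(G,\Gs)\in\operatorname S_{\beta(\kappa)-\varepsilon}(G,\Gs)\big]=1-o(1).
\]
\emph{(ii)} There is $c=c(\varepsilon,\kappa)>0$ such that, for large $n$, every streaming algorithm $\mathcal A$ whose number of passes times memory is at most $\Sigma$ satisfies
\[
\Pb\big[\mathcal A(G,\Gs)\in\operatorname S_{\beta(\kappa)+\varepsilon}(G,\Gs)\big]\le\exp(-cn\log n).
\]
Both probabilities are over $G$, $\Gs$ and the random string.
\end{thm}

\begin{remark}
(i) The function $\beta$ is nondecreasing, and it is continuous because $1-\theta\le1-\theta^{3/2}$. Comparing $\psi_0(\theta,1-\theta)$ with $\int_\theta^1\sqrt{2x}\,dx=\sqrt{8/9}\,(1-\theta^{3/2})$ gives $\beta(0)=\sqrt{8/9}\approx0.9428$. For $r=\frac{1-\theta}{1+\theta}$ we have $\psi_r(\theta,1-\theta)=(1-\theta)\sqrt{1+\theta}$, which exceeds the integral by strict concavity. Hence $\beta(\kappa)>\sqrt{8/9}$ for all $\kappa>0$. Numerically, $\beta(1/2)\approx0.9455$.

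(ii) The theorem contains the hardness result of \cite[Theorem 1.4]{DGH}. By backward induction, an online algorithm of maximal success probability needs to remember only its past choices and its current overlap. This takes $O(n\log n)$ bits, so the case $\kappa=0$ applies. Markov's inequality gives the statement for typical inputs.

(iii) The upper limit on $\Sigma$ is optimal. With high probability $O(n^2p\log(1/p))$ bits suffice to store $G$, and then the exact optimum can be found. So the best ratio jumps at this scale. If $p=n^{-o(1)}$, then $\kappa=0$ for every budget in the theorem, and the ratio stays at $\sqrt{8/9}$ up to the jump.

(iv) If $p=n^{-a}$ with $0<a<1/2$, the online threshold is beaten with memory polynomially smaller than the input. Our algorithm for $\kappa>0$ takes exponential time. It is therefore consistent with the prediction in \cite{DGH} that $\sqrt{8/9}$ is the threshold for polynomial time.
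\end{remark}

We prove hardness in a stronger model. Fix a partition $E_1,\dots,E_K$ of the vertex pairs that does not depend on the graphs. Player $k$ sees $G$ on $E_k$, and all players see $\Gs$ and a shared random string. In each \emph{round} one player, determined by the public information, writes one bit on a blackboard. The output is a function of the final public information.

\begin{thm}\label{thm-comm}
For $\varepsilon>0$ and $0\le\kappa\le1/2$ there are $\gamma,c>0$ with the following property. Suppose that $|E_k|\le\gamma^2n^2$ for all $k$, and that
\begin{equation}\label{eq-budget}
C=o\big(n^2p\log(1/p)\big),\qquad C\le n^{2+\kappa+o(1)}p^2 .
\end{equation}
Then for large $n$, the output of any protocol with $C$ rounds lies in $\operatorname S_{\beta(\kappa)+\varepsilon}(G,\Gs)$ with probability at most $\exp(-cn\log n)$.
\end{thm}

Theorem~\ref{thm-main}(ii) follows by the usual reduction \cite{AMS}. Cut the stream into $O(\gamma^{-2})$ intervals, and let the players write the memory state at the end of each interval. This uses $O(\Sigma)$ rounds. The same reduction works for any fixed order of the pairs.

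\subsection{Background and related works}

\noindent\textbf{Random graph alignment.}
Ding, Du and Gong \cite{DDG} gave a polynomial-time approximation scheme for $p=n^{-a}$ with $1/2<a<1$, and \cite{DGH} extended it to $\log n/n\le p\ll\sqrt{\log n/n}$. Random regular graphs are treated in \cite{DM}. In the dense regime, the online lower bound of \cite{DGH} adapts the branching overlap gap property of Huang and Sellke \cite{HS}. Sharp online thresholds have since been found for dense submatrices \cite{BGG}, independent sets \cite{GKW} and common induced subgraphs \cite{GRS}. These proofs run the algorithm on inputs with a common beginning and use that the outputs also begin in the same way. A streaming algorithm need not have this property, and our proof does not use correlated inputs.

\smallskip
\noindent\textbf{Memory and communication bounds on random inputs.}
Multi-pass lower bounds are known for detecting planted structures \cite{GHPS}. Communication lower bounds for search problems with short solutions appear in \cite{GGJL,RSSY}. The closest in spirit is \cite{GGJL}, which follows a protocol and tracks the candidate solutions about which it has learned much. We follow that general plan. Since we need the exact constant for a quadratic objective, the tools are different.

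\subsection{Proof overview}

The algorithm in Section~\ref{sec-algo} works block by block. Suppose $tn$ vertices are matched and the next block has $\delta n$ vertices. Each new vertex keeps a list of its $n^r$ best images, judged against the matched vertices. This earns the first term of $\psi_r(t,\delta)$. An edge $uv$ of $G$ inside the block now matters only if $\Gs$ has an edge between the two lists. There are about $n^{2+2r}p^2$ such edges. We store them and optimize over the lists, which earns the second term.

Section~\ref{sec-hard} shows that no protocol does better. Given a transcript, the input of a player is a martingale plus a \emph{drift} of small norm. This is a discrete version of F\"ollmer's drift; compare \cite{Eld}. We show that a permutation correlated with the drift must take many of its values from short lists, and that only $e^{o(n\log n)}$ list systems are needed. This is a container statement in the sense of \cite{BMS,ST}. Its proof uses the pinning method of \cite{RT}, as applied to mean-field approximation in \cite{JKR}.

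We then follow the protocol and shorten the lists of the eventual output whenever a player knows something about it. A closure operation, modelled on that of Shelah and Spencer \cite{SS}, cuts the vertices into blocks. The contribution of each block is at most the corresponding increment of $\beta(\kappa)t^{3/2}$, up to errors with a small sum.

\section{Admissibility and drifts}\label{sec-pre}

The lemmas of this section are proved in Appendix~\ref{app}. Put $\Lambda=n\log n$. Then
\[
D^2=n^2q^2\Lambda,\qquad \Lambda\ll D\ll n^2q^2 .
\]
All $o(\cdot)$ terms are deterministic. They depend only on fixed constants and on the parameter sequences, and are uniform in everything else.

Let $\Pc$ be the set of unordered pairs in $[n]$, and let $\partial T$ be the set of pairs meeting $T\subset[n]$. An \emph{array} is a vector indexed by $\Pc$. We view an $n\times n$ matrix as an array through its entries above the diagonal. Write $\ip ab_F=\sum_{e\in F}a_eb_e$, and omit $F$ when $F=\Pc$. The norm $\|\cdot\|$ is Euclidean for arrays and Frobenius for matrices. An \emph{injection} maps a subset of $[n]$ into $[n]$. There are at most $(n+1)^n=e^{(1+o(1))\Lambda}$ injections.

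Let $A,B$ be the symmetric matrices with zero diagonal and $A_{uv}=G_{uv}-p$, $B_{uv}=\Gs_{uv}-p$. For a map $\rho$, put $B^\rho_{uv}=B_{\rho(u)\rho(v)}$ if $u,v$ are in its domain, and $B^\rho_{uv}=0$ otherwise. Define the \emph{energy} and the empirical variance by
\[
H_F(\rho)=\frac{\ip A{B^\rho}_F}{D},\qquad H=H_{\Pc},\qquad \vv(b)=\frac1{n^2q^2}\sum_eA_e^2b_e^2 .
\]
We have $\widetilde{\operatorname O}(\pi)=DH(\pi)+p\sum_e(A_e+B_e)$. For fixed $\xi>0$, Bernstein's inequality bounds the last term by $\xi D$ in absolute value, with probability $1-e^{-\Omega(\Lambda)}$. So it suffices to prove both theorems with $H$ in place of $\widetilde{\operatorname O}/D$.

\begin{lemma}\label{lem-var}
Fix $R,\xi,z>0$. Let $\Gamma$ be a deterministic nonnegative $\Pc\times\Pc$ matrix with row and column sums at most $R$. For large $n$, with probability at least $1-e^{-z\Lambda}$,
\[
\big|\|\Gamma B\|^2-q\|\Gamma\|^2\big|\le\xi n^2q\qquad\text{and}\qquad \vv(\Gamma B)\le\|\Gamma\|^2/n^2+2\xi .
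\]
\end{lemma}

\begin{definition}[Readings and drifts]
A \emph{reading} of a deterministic set $F\subset\Pc$ is a fixed enumeration $e_1,\dots,e_m$ of $F$ with a filtration $\Fc_0\subset\dots\subset\Fc_m$, such that $\Gs$ is $\Fc_0$-measurable and $G_{e_i}$ is $\Fc_i$-measurable. Its \emph{drift} is the array with $\mu_{e_i}=\Eb[A_{e_i}\mid\Fc_{i-1}]$ and $\mu=0$ off $F$. An array $b$ is \emph{predictable} if each $b_{e_i}$ is $\Fc_{i-1}$-measurable. The \emph{trivial} reading has $\Fc_i=\sigma(\Gs,G_{e_1},\dots,G_{e_i})$ and drift zero.
\end{definition}

\begin{lemma}\label{lem-mart}
Consider a reading of $F$ and a predictable array $b$ with entries bounded by a constant. Uniformly for $w,z$ in compact subsets of $(0,\infty)$,
\[
\Pb\big[\,|\ip{A-\mu}b_F|\ge\sqrt{2wz}\,D,\ \ \vv(b\mathbf 1_F)\le w\,\big]\le e^{-(z-o(1))\Lambda}.
\]
\end{lemma}

Fix a partition $E_1,\dots,E_K$ of $\Pc$ with $K$ bounded. A set $F\subset\Pc$ is \emph{simple} if $[n]$ can be coloured with at most $\log n$ colours so that membership of $uv$ in $F$ depends only on the colours of $u,v$ and on the part containing $uv$. There are $e^{o(\Lambda)}$ simple sets. A matrix is \emph{substochastic} if it is nonnegative and all its row and column sums are at most $1$.

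\begin{lemma}\label{lem-adm}
With probability at least $1-e^{-\Lambda}$ the pair $(G,\Gs)$ is \emph{admissible}, meaning that:

\noindent\emph{(A1)} For every injection $\rho$ and simple $F$,
\[
\vv(B^\rho\mathbf 1_F)\le|F|/n^2+o(1),\qquad |H_F(\rho)|\le3\sqrt{|F|}/n+o(1).
\]
\emph{(A2)} For all numbers $h_u\ge1$, every substochastic $P$ with $P_{ui}\le1/h_u$, and every $a\in[0,1]^{\Pc}$,
\[
\ip a{P\Gs P^{\top}}\le384\Big[\Lambda+\sum_{u<v}a_{uv}\Big(p+\frac{\log n}{h_uh_v}\Big)\Big].
\]
\end{lemma}

\begin{lemma}\label{lem-reg}
For any reading, with probability at least $1-e^{-\Lambda}$ the drift $\mu$ is \emph{regular}, meaning that $|\mu_e|\le1$ for all $e$ and:

\noindent\emph{(R1)} $|\ip\mu{B^\rho}_{\partial T}|\le(5\sqrt{|T|/n}+o(1))D$ for every injection $\rho$ and every $T\subset[n]$.

\noindent\emph{(R2)} $|\ip\mu{PBP^\top}|=o(D)$ for every substochastic $P$ with entries at most $1/\log n$.
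\end{lemma}

\begin{lemma}\label{lem-norm}
Let $Y$ be a function of $(G,\Gs)$ that takes at most $2^C$ values for each $\Gs$. Let $F,F'\subset\Pc$ be deterministic and disjoint. Read $F$ with $\Fc_i=\sigma(\Gs,Y,G_{F'},G_{e_1},\dots,G_{e_i})$. Then with probability at least $1-e^{-\Lambda}$,
\[
\|\mu\|^2\le28\Lambda+4C/\log(1/p).
\]
\end{lemma}

\section{Algorithmic positive results via lists}\label{sec-algo}

\subsection{Framework of the algorithm}

Fix $\theta\in(0,1)$, $r\in[0,1/4]$ and an integer $J\ge1$. Let $d\le\log n$ be an integer tending to infinity, and put $n_j=\lfloor\theta^{J-j}n\rfloor$. The algorithm takes $\pi$ to be the identity on $[n_0]$, and then treats the blocks $[n_j]\setminus[n_{j-1}]$ in turn.

Consider a block $V$ of size $m$, and let $S=[n_{j-1}]$, which $\pi$ already permutes. For $v,i\in V$ put
\[
X_v=\{\pi(u):u\in S,\ G_{uv}=1\},\qquad \mathsf X_i=\{u\in S:\Gs_{ui}=1\},\qquad Z_{vi}=|X_v\cap\mathsf X_i|.
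\]
Let $\mathcal L_{vi}$ be the hypergeometric law of the intersection size of two independent uniform subsets of $S$ of sizes $|X_v|$ and $|\mathsf X_i|$. With independent uniform variables $\xi_{vi}\in[0,1]$, put
\[
\mathsf U_{vi}=\mathcal L_{vi}\big((Z_{vi},\infty)\big)+\xi_{vi}\,\mathcal L_{vi}\big(\{Z_{vi}\}\big).
\]
The block is processed as follows.
\begin{enumerate}
\item When $v\in V$ arrives, store the list $L_v=\{i\in V:\mathsf U_{vi}\le dn^r/m\}$.
\item If $r>0$, also store every edge $uv$ of $G$, with $u\in V$ and $u<v$, such that $\Gs$ has an edge between $L_u$ and $L_v$.
\item At the end of the block, consider the injections $\rho$ defined on $m'=\lceil(1-d^{-1/4})m\rceil$ vertices of $V$ with $\rho(v)\in L_v$. If $r=0$, take the first one. If $r>0$, take one maximizing $\sum(G_{uv}-p)\Gs_{\rho(u)\rho(v)}$, summed over the pairs in its domain. The stored edges determine this sum.
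\item Extend $\rho$ to a permutation of $V$, and use it as $\pi|_V$. If there is no such $\rho$, use the identity.
\end{enumerate}

\begin{proposition}\label{prop-algo}
With high probability,
\[
H(\pi)\ge\frac{1-\theta^{3J/2}}{1-\theta^{3/2}}\,\psi_r(\theta,1-\theta)-o(1).
\]
The expected number of bits ever stored is $O(d\Lambda)$ if $r=0$, and $O(d^2n^{2+2r}p^2\log n)$ if $r>0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-main}(i) assuming Proposition~\ref{prop-algo}]
Choose $\theta,J,r$ so that the main term exceeds $\beta(\kappa)-\varepsilon/2$. Take $r=0$ if $\kappa=0$, and $r<\kappa/2$ otherwise. If $d$ grows slowly enough, the expected memory is $o(\Sigma)$. Let the algorithm give up when its memory would exceed $\Sigma$. By Markov's inequality this has probability $o(1)$.
\end{proof}

\subsection{Analysis of the algorithm}

We use two classical estimates. The first is Kolmogorov's \cite[Theorem 5.2.2]{Sto}. If $X$ is a sum of independent, centered, uniformly bounded variables, and has variance $\varsigma^2$, then
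\begin{equation}\label{eq-kolm}
\log\Pb[X\ge x]=-(1+o(1))\frac{x^2}{2\varsigma^2}\qquad\text{for }\varsigma\ll x\ll\varsigma^2 .
\end{equation}
It applies to centered hypergeometric variables, since a hypergeometric law is that of a sum of independent Bernoulli variables \cite{VM}. The second is due to Klein and Rio \cite{KR}. Let $Z=\max_b\sum_eb_eX_e$ over finitely many $b$, where the $X_e$ are independent and centered, $|b_eX_e|\le1$, and each sum has variance at most $\varsigma^2$. Then
\begin{equation}\label{eq-KR}
\Pb[|Z-\Eb Z|\ge x]\le2\exp\Big(-\frac{x^2}{2\varsigma^2+4\Eb Z+3x}\Big).
\end{equation}

The next lemma adapts the second moment and concentration argument of \cite[Section 2]{DGH} to a general measure on injections.

\begin{lemma}\label{lem-spread}
Fix $r,\delta>0$. Let $\nu$ be a deterministic probability measure on injections with domains of size $m'=(\delta+o(1))n$. Suppose that every injection with a domain of size $k$ is extended with $\nu$-probability at most $e^{O(n)}n^{-rk}$. Then with high probability, some $\rho$ in the support of $\nu$ has $H(\rho)\ge\sqrt{r\delta^3}-o(1)$.
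\end{lemma}

\begin{proof}
If $\rho,\rho'$ agree at $\phi m'$ vertices, they send $\phi^2m'^2/2+O(n)$ pairs to the same image. By Lemma~\ref{lem-var} and a union bound, we may fix $\Gs$ such that
\[
\|B^\rho+B^{\rho'}\|^2=\big(\delta^2(1+\phi^2)+o(1)\big)n^2q
\]
for all $\rho,\rho'$ in the support, including $\rho=\rho'$. Put $x=\sqrt{r\delta^3}$ and $X=\nu\{\rho:H(\rho)\ge x\}$. By \eqref{eq-kolm}, $\Eb X=e^{-(r\delta+o(1))\Lambda}$ and
\[
\Pb[H(\rho)+H(\rho')\ge2x]=\exp\Big(-\Big(\frac{2r\delta}{1+\phi^2}+o(1)\Big)\Lambda\Big).
\]
Two independent samples from $\nu$ agree at $\phi m'$ vertices with probability at most $e^{-(r\delta\phi-o(1))\Lambda}$. Since $2/(1+\phi^2)+\phi\ge2$, we get $\Eb X^2\le e^{o(\Lambda)}(\Eb X)^2$. Hence $\Pb[X>0]\ge e^{-o(\Lambda)}$.

Let $Z$ be the maximum of $\ip A{B^\rho}$ over the support. Bernstein's inequality and a union bound give $\Eb Z=O(D)$. By \eqref{eq-KR}, $\Pb[|Z-\Eb Z|\ge\xi D]\le e^{-\Omega(\Lambda)}$ for each fixed $\xi>0$. This first forces $\Eb Z\ge(x-\xi)D$, and then gives $Z\ge(x-2\xi)D$ with high probability.
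\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-algo}]
Consider one block, with $|S|=(t+o(1))n$ and $m=(\delta+o(1))n$. We show that the pairs inside $S\cup V$ that meet $V$ have energy at least $\psi_r(t,\delta)-o(1)$ with high probability.

The map $\pi|_S$ depends on the graphs only through the pairs inside $S$. So the sets $X_v,\mathsf X_i$ are independent $p$-random subsets of $S$. Given $X_v$ and $|\mathsf X_i|$, the variable $Z_{vi}$ has law $\mathcal L_{vi}$, so $\mathsf U_{vi}$ is uniform. Hence each row of the matrix $(\mathsf U_{vi})$ consists of independent uniform variables. By symmetry the same holds for each column. Any two entries are therefore independent.

\emph{Many matchings.} We use the thinning device of \cite{PSSS}. Keep each pair $(v,i)$ with $i\in L_v$ independently with probability $n^{-r}$. In the resulting bipartite graph, every degree has law $\operatorname{Bin}(m,d/m)$. Delete edges to bring the degrees down to at most $d$, first on the left and then on the right. At least $md-\sum|\deg-d|$ edges remain, where the sum is over all $2m$ vertices. By K\"onig's edge colouring theorem, a $1/d$ fraction of them form a matching. So a maximum matching misses at most $2m/\sqrt d$ left vertices in expectation, and a matching of size $m'$ exists with high probability.

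With high probability, then, the lists are such that the thinned graph has a matching of size $m'$ with conditional probability at least $1/2$. Let $\nu$ be the law of the first such matching, given the lists and given that one exists. It contains any $k$ prescribed pairs with probability at most $2n^{-rk}$.

\emph{Pairs between $S$ and $V$.} With high probability, all $|X_v|$ and $|\mathsf X_i|$ equal $p|S|+O(\sqrt{np\log n})$. Then $\mathcal L_{vi}$ has variance $(1+o(1))|S|q^2\gg\log n$, and
\[
\sum_{u\in S}A_{uv}B_{\pi(u)i}=Z_{vi}-\frac{|X_v||\mathsf X_i|}{|S|}+O(p\log n).
\]
If $i\in L_v$, the tail of $\mathcal L_{vi}$ beyond $Z_{vi}$ is at most $n^{r-1+o(1)}$. By \eqref{eq-kolm}, the sum above is then at least $(1-o(1))q\sqrt{2(1-r)|S|\log n}$. So the $m'$ matched vertices contribute energy at least $\delta\sqrt{2t(1-r)}-o(1)$.

\emph{Pairs inside $V$.} In both graphs these pairs are independent of the lists. If $r=0$, then $H(\rho)=o(1)$ by Chebyshev's inequality. If $r>0$, the sum in step 3 equals $DH(\rho)+p\sum A_{uv}$, over the pairs in the domain of $\rho$. By Bernstein's inequality the second term is $O(pn^{3/2})=o(D)$ for all $2^m$ domains, with high probability. Lemma~\ref{lem-spread} now gives $H(\rho)\ge\delta\sqrt{r\delta}-o(1)$.

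By (A1), the $o(n)$ unmatched vertices contribute $o(1)$. This proves the claim for one block. The pairs inside $[n_0]$ contribute $o(1)$ by Chebyshev's inequality. Since $\psi_r$ is homogeneous of degree $3/2$, summing over the blocks gives the bound on $H(\pi)$.

Finally, $\Eb|L_v|=dn^r$. A pair $uv$ is stored with probability at most $p^2\Eb[|L_u||L_v|]=p^2d^2n^{2r}$. Each stored item takes $O(\log n)$ bits, and $n\le n^2p^2$. This gives the memory bound.
\end{proof}

\section{Hardness results via containers}\label{sec-hard}

We now prove Theorem~\ref{thm-comm}. By continuity of $\beta$ we may assume $\kappa>0$. Let $\tau>0$ be a small constant, to be chosen later, such that $\kappa/\tau$ is an integer and at least $4$. Vertices will carry \emph{levels} $\ell_v$, which are multiples of $\tau$ and measure the sizes of their lists.

\begin{definition}[Reductions and seeds]
A \emph{pattern} is a set $T\subset[n]$ together with lists $L'_v\subset[n]$ for $v\in T$. It \emph{covers} an injection $\rho$ if $\rho(v)$ is defined and lies in $L'_v$ for all $v\in T$. It is an \emph{$(\ell,\eta)$-reduction} if $|T|=\lceil\eta n\rceil$ and $|L'_v|\le n^{\ell_v-\tau}$. It is an \emph{$\eta$-seed} if $|T|\ge\eta n$ and $|L'_v|\le n^{2\tau}$.
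\end{definition}

\subsection{Containers for a drift}

\begin{proposition}\label{prop-cont}
Fix $\zeta\in(0,1)$ and put $\eta=\zeta^2/100$. Suppose that \emph{(A2)} holds. Let $U\subset[n]$ and $\ell:U\to[3\tau,\kappa]$. Let $\mu$ be a regular array, supported on the pairs inside $U$, such that
\begin{equation}\label{eq-small}
\sum_{u<v}\mu_{uv}^2\big(p+n^{2\tau-\ell_u-\ell_v}\log n\big)=o(n^2q^2).
\end{equation}
Then the injections $\rho:U\to[n]$ with $\ip\mu{B^\rho}\ge\zeta D$ are covered by a family of $e^{o(\Lambda)}$ $(\ell,\eta)$-reductions.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be any nonempty set of such injections. We find one reduction that covers a fraction $e^{-o(\Lambda)}$ of $\mathcal H$. Since there are at most $e^\Lambda$ injections on $U$, choosing reductions greedily then proves the proposition.

Let $\alpha\to0$ slowly. Choose a nonempty $\mathcal J\subset\mathcal H$ maximizing
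\[
\log|\mathcal J|-\alpha\sum_{u\in U}\operatorname{Ent}(\rho(u)),
\]
where $\rho$ is uniform on $\mathcal J$ and $\operatorname{Ent}$ is Shannon entropy. Comparison with $\mathcal H$ gives $|\mathcal J|\ge e^{-\alpha\Lambda}|\mathcal H|$. Let $I_{uv}$ be the mutual information of $\rho(u)$ and $\rho(v)$. Fix $v$, compare $\mathcal J$ with its subsets $\{\rho(v)=i\}$, and average over $i$ with the law of $\rho(v)$. This gives $\alpha\sum_uI_{uv}\le\operatorname{Ent}(\rho(v))\le\log n$. Hence
\begin{equation}\label{eq-pin}
\sum_{u<v}I_{uv}\le\Lambda/\alpha .
\end{equation}

Put $h_u=n^{\ell_u-\tau}$ and $L'_u=\{i:\Pb[\rho(u)=i]>1/h_u\}$, so that $|L'_u|\le h_u$. Let $T(\rho)=\{u:\rho(u)\in L'_u\}$. Define $P_{ui}=\Pb[\rho(u)=i]\mathbf 1\{i\notin L'_u\}$, with zero rows outside $U$. The matrix $P$ is substochastic and $P_{ui}\le1/h_u\le n^{-2\tau}$. Set
\[
X(\rho)=\ip\mu{B^\rho}-\ip\mu{B^\rho}_{\partial T(\rho)}=\sum_{u<v}\mu_{uv}f_{uv}(\rho(u),\rho(v)),
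\]
where $f_{uv}(i,j)=B_{ij}\mathbf 1\{i\notin L'_u,\ j\notin L'_v\}$. We claim that $\Eb X=o(D)$.

For probability measures $\nu,\nu'$ we have $\nu-\nu'=2\sqrt{\nu'}(\sqrt\nu-\sqrt{\nu'})+(\sqrt\nu-\sqrt{\nu'})^2$. Also $\sum(\sqrt\nu-\sqrt{\nu'})^2$ is at most the relative entropy $I$ of $\nu$ with respect to $\nu'$. So for $|f|\le1$,
\[
|\nu(f)-\nu'(f)|\le2\sqrt{\nu'(f^2)\,I}+I .
\]
Apply this to $f_{uv}$, with $\nu$ the law of $(\rho(u),\rho(v))$ and $\nu'$ the product of its marginals. Here $\nu'(f_{uv})=(PBP^\top)_{uv}$ and $\nu'(f_{uv}^2)\le(P\Gs P^\top)_{uv}+p$. By Cauchy--Schwarz and \eqref{eq-pin},
\[
|\Eb X|\le|\ip\mu{PBP^\top}|+2\Big(\frac\Lambda\alpha\sum_{u<v}\mu_{uv}^2\big((P\Gs P^\top)_{uv}+p\big)\Big)^{1/2}+\frac\Lambda\alpha .
\]
The first term is $o(D)$ by (R2). The sum in the second is $o(n^2q^2)$ by (A2) and \eqref{eq-small}. The claim follows if $\alpha\to0$ slowly enough.

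By (R1), $X(\rho)\ge\zeta D/3$ whenever $|T(\rho)|<\eta n$. Also $X\ge-n^2$ always. So $|T(\rho)|\ge\eta n$ for at least a fraction $n^{-2}$ of $\mathcal J$. Some set $T$ of size $\lceil\eta n\rceil$ is then contained in $T(\rho)$ for a fraction $2^{-n}n^{-2}$ of $\mathcal J$. The pattern $(T,(L'_v)_{v\in T})$ is the required reduction.
\end{proof}

For lists fixed in advance, a union bound limits the energy of the injections that they allow. Lists chosen after seeing the graphs may allow more energy. The next lemma shows that the extra injections are covered by few reductions.

\begin{lemma}\label{lem-lists}
Fix $\zeta\in(0,1)$. With probability $1-e^{-\Omega(\Lambda)}$ the following holds for all $U\subset[n]$, all simple sets $F$ of pairs inside $U$, all $\ell:U\to\{3\tau,\dots,\kappa-\tau\}$, and all lists with $|L_v|\le n^{\ell_v}$. The injections $\rho\in\prod_{v\in U}L_v$ with
\begin{equation}\label{eq-high}
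H_F(\rho)>\Big(\frac{2|F|}{n^3}\sum_{v\in U}\ell_v\Big)^{1/2}+\zeta
\end{equation}
are covered by a family of $e^{o(\Lambda)}$ $(\ell,\zeta^2/400)$-reductions.
\end{lemma}

\begin{proof}
There are $e^{o(\Lambda)}$ triples $(U,F,\ell)$, so we may fix one. Let the list system $L$ be an arbitrary function of $(G,\Gs)$. We prove the conclusion for this $L$, with bounds on the size of the family and on the failure probability that do not depend on the function. The lemma follows by taking $L$ to be the first system that violates the size bound, whenever one exists.

Define the level of a pair $uv$ as $\max(\ell_u,\ell_v)$. Enumerate $F$ by increasing level. Let $\Fc_{i-1}$ be generated by $\Gs$, by $G_{e_1},\dots,G_{e_{i-1}}$, and by the lists of the vertices whose level is at most that of $e_i$. Let $\mu$ be the drift of this reading.

The lists of level at most $\lambda$ take $O(n^{1+\lambda}\log n)$ bits. Apply Lemma~\ref{lem-norm} to the pairs of level $\lambda$, with $F'$ the pairs of $F$ of lower level. It shows that this part of $\mu$ has squared norm $O(n^{1+\lambda}\log n)$. These pairs have $\ell_u+\ell_v\ge\lambda+3\tau$, and $\lambda\le1/2-\tau$. So they contribute
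\[
O\big(pn^{3/2-\tau}\log n+n^{1-\tau}\log^2n\big)=o(n^2q^2)
\]
to \eqref{eq-small}. The number of levels is bounded. So with probability $1-O(e^{-\Lambda})$, the graphs are admissible, $\mu$ is regular and \eqref{eq-small} holds.

For integers $1\le\iota_v\le n^{\ell_v}$, let $\rho^\iota(v)$ be the $\iota_v$-th element of $L_v$, or $1$ if there is none. The array $B^{\rho^\iota}$ is predictable. Apply Lemma~\ref{lem-mart} with $w=|F|/n^2+\xi$ and $z=\sum_v\ell_v/n+\xi$, where $\xi>0$ is small in terms of $\zeta$. By (A1), its variance condition holds whenever $\rho^\iota$ is injective. There are at most $e^{(z-\xi)\Lambda}$ vectors $\iota$. So outside a further event of probability $e^{-\Omega(\Lambda)}$, every injection $\rho\in\prod L_v$ satisfies
\[
\ip{A-\mu}{B^\rho}_F/D\le\Big(\frac{2|F|}{n^3}\sum_v\ell_v\Big)^{1/2}+\frac\zeta2 .
\]
Then \eqref{eq-high} implies $\ip\mu{B^\rho}\ge\zeta D/2$, and Proposition~\ref{prop-cont} finishes the proof.
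\end{proof}

\subsection{Excessive extensions}

A \emph{level function} is a map $\ell:[n]\to\{0\}\cup\{3\tau,4\tau,\dots,\kappa\}$. Its set of \emph{visible} pairs is
\[
\Vis(\ell)=\{uv\in\Pc:\ \min(\ell_u,\ell_v)=0\ \text{ or }\ \ell_u+\ell_v\le\kappa+2\tau\}.
\]
This set grows when levels decrease. Put $r=\kappa/2+\tau$ and $\Phi(m)=\beta(2r)(m/n)^{3/2}$.

\begin{definition}[States and excessive extensions]
A \emph{state} $(\sigma,\ell,L)$ consists of a level function $\ell$, an injection $\sigma$ whose domain $W$ contains all vertices of level $0$, and lists $L_v$ for $v\notin W$. We require $|L_v|\le n^{\ell_v}$ unless $\ell_v=\kappa$. Let $\rho$ be an injection extending $\sigma$ to $W\sqcup U$, with $\rho(v)\in L_v$ for $v\in U$. It is \emph{$\zeta'$-excessive} if
\[
H_{\Vis(\ell)\cap\partial U}(\rho)>\Phi(|W|+|U|)-\Phi(|W|)+\zeta' .
\]
\end{definition}

\begin{proposition}\label{prop-ext}
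For each $\zeta'\in(0,1)$ there is $\eta'>0$ such that the following holds with probability $1-e^{-\Omega(\Lambda)}$. For every state, the $\zeta'$-excessive extensions are covered by a family of $e^{o(\Lambda)}$ $\eta'$-seeds whose vertex sets avoid $W$.
\end{proposition}

\begin{proof}
It suffices to cover the extensions separately for each nonempty $U$. Put $t=|W|/n$ and $\delta=|U|/n$. Let $x$ be the energy of $\rho$ on the visible pairs between $W$ and $U$, and let $y$ be its energy on the visible pairs inside $U$.

Put $r'=\min\{r,\delta/(2t+\delta)\}$, and define $\lambda\in[0,1]$ by $\lambda^2\delta(1-r')=2tr'$. Then either $r'=r$ or $\lambda=1$. Also $\sqrt{2t+\lambda^2\delta}=\sqrt{2t(1-r')}+\lambda\sqrt{r'\delta}$. Therefore
\[
\delta\sqrt{2t+\lambda^2\delta}+(1-\lambda)\sqrt{r\delta^3}=\psi_{r'}(t,\delta)\le\Phi(|W|+|U|)-\Phi(|W|),
\]
where the inequality follows from \eqref{eq-beta} by homogeneity. Since $x+y=(x+\lambda y)+(1-\lambda)y$, an excessive extension satisfies at least one of
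\[
\text{(I)}\quad x+\lambda y>\delta\sqrt{2t+\lambda^2\delta}+\zeta'/2,\qquad\qquad \text{(II)}\quad y>\sqrt{r\delta^3}+\zeta'/2 .
\]

\emph{Extensions satisfying (I).} Let $a$ be the array equal to $1$ on the pairs counted by $x$, to $\lambda$ on those counted by $y$, and to $0$ elsewhere. Then $\|a\|^2/n^2\le w_0:=t\delta+\lambda^2\delta^2/2$, and the right side of (I) is $\sqrt{2w_0\delta}+\zeta'/2$.

Let $R$ be a large integer. Consider extensions $\rho_1,\dots,\rho_R$ of $\sigma$ to $W\cup U$, any two of which agree at fewer than $n/R^2$ vertices of $U$. The array $b_e=a_e\sum_iB_e^{\rho_i}$ has the form $\Gamma B$, with row and column sums of $\Gamma$ at most $R$. If two extensions send a pair of $\partial U$ to the same image, then they agree at an endpoint in $U$ or they swap its endpoints. Hence $\|\Gamma\|^2\le Rw_0n^2+n^2+R^2n$.

For given $|U|$ there are at most $e^{(R\delta+1+o(1))\Lambda}$ choices of $(\ell,\sigma,U,\rho_1,\dots,\rho_R)$. Apply Lemma~\ref{lem-var}, and Lemma~\ref{lem-mart} for the trivial reading. With probability at least $1-e^{-\Lambda}$, all these choices satisfy
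\[
\ip Ab/D\le\sqrt{2(Rw_0+2)(R\delta+3)}\le R\big(\sqrt{2w_0\delta}+\zeta'/2\big),
\]
provided $R$ is large in terms of $\zeta'$. So the $\rho_i$ cannot all satisfy (I).

Take a maximal collection of extensions satisfying (I) in which any two agree at fewer than $n/R^2$ vertices of $U$. It has fewer than $R$ members. Every extension satisfying (I) agrees with a member on at least $n/R^2$ vertices of $U$. (If $|U|<n/R^2$, taking all $\rho_i$ equal shows that there is no such extension.) This gives at most $R2^n$ seeds, with lists of size one.

\emph{Extensions satisfying (II).} Let $F$ be the set of visible pairs inside $U$. All levels on $U$ are at least $3\tau$, so these pairs lie inside $U'=\{v\in U:\ell_v\le\kappa-\tau\}$. We may assume $U'$ is nonempty. Let $\bar\ell$ be its mean level. A pair of $F$ satisfies $(2r-\ell_u)+(2r-\ell_v)\ge2r$, and $2r-\ell_v\ge0$ for all $v$. By Markov's inequality, $2|F|\le|U'|^2(2r-\bar\ell)/r$. Hence
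\[
\frac{2|F|}{n^3}\sum_{v\in U'}\ell_v\le\delta^3\,\frac{\bar\ell(2r-\bar\ell)}r\le r\delta^3 .
\]
So (II) implies \eqref{eq-high} on $U'$, with $\zeta'/2$ in place of $\zeta$.

We now apply Lemma~\ref{lem-lists} repeatedly with $\zeta=\zeta'/4$, on a working copy of the levels and lists. After each application, we adopt the lists of a reduction covering $\rho$ and lower the levels of its vertices by $\tau$. Let $Z$ be the set of vertices that have reached level $2\tau$. If $|Z|\ge\eta'n$, their lists form a seed covering $\rho$, and we stop. Otherwise (A1) gives $|H_{F\cap\partial Z}(\rho)|\le\zeta'/4$, provided $\eta'$ is small. The right side of \eqref{eq-high} has only decreased, so the lemma applies again to $U'\setminus Z$ and $F\setminus\partial Z$.

Each application lowers the sum of the levels by $\Omega(n)$, so there are boundedly many. Each has $e^{o(\Lambda)}$ possible outcomes. Thus $e^{o(\Lambda)}$ seeds arise in total. Taking also $\eta'\le R^{-2}$ completes the proof.
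\end{proof}

For each state, let $\mathcal S(\sigma,\ell,L)$ be the first family of seeds, in a fixed order, with the properties in Proposition~\ref{prop-ext}. The set of excessive extensions depends on $G$ only through the visible pairs. Hence so does $\mathcal S(\sigma,\ell,L)$.

\subsection{Failure of communication protocols}

Choose $\gamma\in(0,1)$ with $17\sqrt\gamma\le\varepsilon/3$. Merging small parts only helps the players, so we may assume $K\le2\gamma^{-2}$. Put
\[
g=\lceil\gamma n\rceil,\qquad \zeta=\gamma^4,\qquad \eta=\zeta^2/100 .
\]
Choose $\tau\le\zeta^2/10$ so that $\beta(\kappa+2\tau)\le\beta(\kappa)+\varepsilon/3$. Put $J=\lceil1/(\tau\eta)\rceil$ and $\zeta'=\gamma/(J+1)$. By averaging over the random string, we may assume that the protocol is deterministic given $\Gs$. Let $\pi$ be its output.

\subsubsection{Augmenting the protocol}

For fixed $\Gs$, the graphs $G$ that produce a given partial transcript form a \emph{box} $\Rc=R_1\times\dots\times R_K$, with $R_k\subset\{0,1\}^{E_k}$. Fix an order on $\Pc$. For a box $\Rc\ni G$ and $F\subset E_k$, let $\mu[\Rc,F]$ be the following array supported on $F$. Its entry at $e$ is the expectation of $A_e$ under $\mathbf G(n,p)$ conditioned on $\Rc$, on all pairs outside $F$, and on the pairs of $F$ before $e$.

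This array has two properties. First, it depends only on $R_k$, $F$ and $G_{E_k}$. So player $k$ can compute it, and it does not change when another player speaks. Second, if $\Rc$ is the box of the transcript $Y$ of a protocol, it is the drift of Lemma~\ref{lem-norm} with $F'=\Pc\setminus F$.

For a level function $\ell$, let $\mathcal C(\mu,\ell)$ be the first family of at most $N$ $(\ell,\eta)$-reductions that covers all injections $\rho$ on $\{v:\ell_v>0\}$ with $\ip\mu{B^\rho}\ge\zeta D$, if such a family exists. The number $N=e^{o(\Lambda)}$ is fixed below.

A \emph{request} is a tuple $(t,\ell,F,i)$. Here $t$ is a round, $\ell$ is a level function, $F$ is a simple subset of some $E_k\setminus\Vis(\ell)$, and $i\le N$. After round $t$, the speaker of that round answers the request by writing the $i$-th member of $\mathcal C(\mu[\Rc,F],\ell)$, where $\Rc$ is the current box. If the speaker does not hold $F$, or there is no such member, the answer is a blank symbol.

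A \emph{script} consists of a stopping round and a chronological sequence of at most $J$ requests up to that round. Each script defines an augmented protocol: run the original one up to the stopping round, and insert the answers. The original rounds ignore these answers. There are $e^{o(\Lambda)}$ scripts.

An answer takes $O(n^{1+\kappa-\tau}\log n)$ bits, whatever $N$ is. Since $\kappa\le1/2$ and $np^2\ge1$, the length of an augmented protocol still satisfies \eqref{eq-budget}. A pair outside $\Vis(\ell)$ has $\ell_u+\ell_v\ge\kappa+3\tau$. So the bound of Lemma~\ref{lem-norm} gives
\[
\|\mu[\Rc,F]\|^2\big(p+n^{-\kappa-\tau}\log n\big)=o(n^2q^2),
\]
which implies \eqref{eq-small}. Let $N$ be the resulting bound in Proposition~\ref{prop-cont}.

Let $\mathcal G$ be the event that the graphs are admissible, that the conclusion of Proposition~\ref{prop-ext} holds, and that $\mathcal C(\mu[\Rc,F],\ell)$ exists for the final box $\Rc$ of every script and all $\ell,F$ as above. By Lemmas~\ref{lem-adm}--\ref{lem-norm}, Propositions~\ref{prop-cont} and~\ref{prop-ext} and a union bound, $\Pb[\mathcal G]=1-e^{-\Omega(\Lambda)}$.

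\subsubsection{The exploration}

On $\mathcal G$ we define a procedure that is used only in the analysis and may look at $G$ and $\pi$. It maintains a script, the box $\Rc\ni G$ of that script, and a state $(\pi|_W,\ell,L)$ with $\pi(v)\in L_v$. The \emph{queue} is $Q=\{v\in W:\ell_v>0\}$. Initially $W=\emptyset$, and all vertices have $\ell_v=\kappa$ and $L_v=[n]$.

Call the state \emph{closed} if no restriction of $\pi$ is a $\zeta'$-excessive extension. The initial state is closed, as no pair is visible. To \emph{close} a state, repeat the following while it is not closed: choose a seed in $\mathcal S(\pi|_W,\ell,L)$ that covers $\pi$, and add its vertices to $W$.

For $t=1,\dots,C$, advance the script through round $t$, and let $k$ be the speaker. Then perform the following \emph{steps} until neither applies.
\begin{itemize}
\item[(Q)] If $|Q|\ge g$, choose $T\subset Q$ of size $g$ and set its levels to $0$. Then close the state.
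\item[(R)] If $|Q|<g$ and some simple $F\subset E_k\setminus\Vis(\ell)$ has $\ip{\mu[\Rc,F]}{B^\pi}\ge\zeta D$, then some member of $\mathcal C(\mu[\Rc,F],\ell)$ covers $\pi$. Say it is the $i$-th, with vertex set $T$. Append $(t,\ell,F,i)$ to the script, and update $R_k$ according to the answer. Give the vertices of $T$ their new lists and lower their levels by $\tau$. A vertex that reaches level $2\tau$ is given level $0$ and is put in $W$. Then close the state.
\end{itemize}

Each step lowers the sum of the levels by at least $\tau\eta n$, so there are at most $J$ steps. At most $1/\eta'$ seeds are used altogether. At the start, and at the end of each round, we have $|Q|<g$ and
\begin{equation}\label{eq-inv}
\ip{\mu[\Rc,F]}{B^\pi}<\zeta D\qquad\text{for every player $l$ and every simple }F\subset E_l\setminus\Vis(\ell).
\end{equation}
Indeed, all drifts vanish at the start. For the speaker, \eqref{eq-inv} holds at the end of the round because (R) no longer applies. For every other player it holds \emph{throughout} the round, since $R_l$ is unchanged and $\Vis(\ell)$ only grows.

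Write $W_j,Q_j,\Vis_j,\Rc_j$ for the values after step $j$, and $T_j$ for the set $T$ used in that step. Note that $|T_j|\le g$.

\begin{lemma}\label{lem-fresh}
On $\mathcal G$, outside an event of probability $e^{-\zeta^2\Lambda/4}$, we have
\[
\ip{A-\mu[\Rc_j,F]}{B^\pi}_F\le\zeta D
\]
for every step $j$, every player $l$, and every simple $F\subset E_l\setminus\Vis_j$ whose pairs lie inside $W_j$. The same bound holds for the box after the last round and every simple $F\subset E_l$.
\end{lemma}

\begin{proof}
The \emph{record} of the first $j$ steps consists of the current script, the successive level functions, and the index of each seed used, with the step that used it. For each $v\in W_j$ it also contains the position of $\pi(v)$ in the list through which $v$ entered $W$. That list has size at most $n^{2\tau}$. So there are at most $e^{(2\tau+o(1))\Lambda}$ possible records.

One can decode $\pi|_{W_j}$ step by step from the record, $\Gs$, the augmented transcript $Y$, and the restriction of $G$ to $\Vis_j$. The lists of the reductions are written in $Y$. Each family $\mathcal S$ is determined by the state decoded so far and by pairs in $\Vis_j$. The record then selects the seed and the values of $\pi$ on it.

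Now fix a possible record and a simple set $F\subset E_l\setminus\Vis_j$, where $\Vis_j$ is read from the record. Run the decoder on an arbitrary input, with the transcript $Y$ of the recorded script. Let $\hat\rho$ be the result, or the empty map if some instruction cannot be carried out. Then $\hat\rho$ is measurable with respect to $\sigma(\Gs,Y,G_{\Pc\setminus F})$. So $B^{\hat\rho}$ is predictable for the reading of Lemma~\ref{lem-norm} with $F'=\Pc\setminus F$. By Lemma~\ref{lem-mart} with $w=1$ and $z=\zeta^2/2$,
\[
\Pb\big[\ip{A-\mu}{B^{\hat\rho}}_F\ge\zeta D,\ \vv(B^{\hat\rho}\mathbf 1_F)\le1\big]\le e^{-(\zeta^2/2-o(1))\Lambda}.
\]
For the true record we have $\hat\rho=\pi|_{W_j}$ and $\mu=\mu[\Rc_j,F]$, and the variance condition holds by (A1). After the last round, $\pi$ is itself a function of $\Gs$ and $Y$, so the same estimate applies with the script as the record. Since $2\tau\le\zeta^2/5$, a union bound over records and simple sets completes the proof.
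\end{proof}

\subsubsection{Bounding the energy}

\begin{proof}[Proof of Theorem~\ref{thm-comm}]
Assume that $\mathcal G$ and the conclusion of Lemma~\ref{lem-fresh} hold. Let $j^*\le J$ be the number of steps, and put $W_{j^*+1}=[n]$. For $1\le j\le j^*+1$, let $U_j=W_j\setminus W_{j-1}$, and let $\Delta_j$ be the set of pairs inside $W_j$ that meet $U_j$. The sets $\Delta_j$ partition $\Pc$. Call a step $j\le j^*$ \emph{large} if $|Q_j|\ge g$. Each large step is followed by a step (Q), so there are at most $1/\gamma$ of them. We split the pairs into three groups.

\emph{Pairs that were already visible.} The state after step $j-1$ is closed. Hence
\[
H_{\Delta_j\cap\Vis_{j-1}}(\pi)\le\Phi(|W_j|)-\Phi(|W_{j-1}|)+\zeta' .
\]
Summing over $j\le j^*+1$, these pairs contribute at most $\beta(\kappa+2\tau)+\gamma$.

\emph{Pairs controlled by the drift.} Consider $F=E_l\cap(\Delta_j\setminus\Vis_j)$, where $j$ is a large step and $l$ is not the speaker of its round. Consider also $F=E_l\cap(\Delta_{j^*+1}\setminus\Vis_{j^*})$ for every $l$. All these sets are simple. By \eqref{eq-inv} and Lemma~\ref{lem-fresh}, each has $H_F(\pi)\le2\zeta$. Together they contribute at most $2\zeta K(1/\gamma+1)\le8\gamma$.

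\emph{The remaining pairs.} These form a set $F^*$, and each is of one of three kinds.
\begin{enumerate}
\item A pair in $\Delta_j\cap(\Vis_j\setminus\Vis_{j-1})$. It meets both $T_j$ and $U_j$, and lies inside $Q_{j-1}\cup U_j$. In a step (Q), the set $T_j$ is disjoint from $U_j$. In a step (R), we have $|Q_{j-1}|<g$. In either case there are at most $2g|U_j|$ such pairs, hence at most $2gn$ in total.
\item A pair in $\Delta_j\setminus\Vis_j$ for a step $j$ that is not large. It meets $U_j$ and lies inside $Q_j$. There are at most $gn$ such pairs in total.
\item A pair in $\Delta_j\setminus\Vis_j$ for a large step $j$, held by the speaker $k$. Let $m_t$ be the number of vertices added to $W$ during the corresponding round $t$. One endpoint is among these vertices. The other is also among them, or was in the queue when the round began. So round $t$ gives at most $\min\{|E_k|,m_t^2\}+gm_t\le2gm_t$ such pairs, and there are at most $2gn$ in total.
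\end{enumerate}
Thus $|F^*|\le5gn\le6\gamma n^2$. The set $F^*$ is defined from the parts $E_k$ and boundedly many vertex sets, so it is simple. By (A1), $H_{F^*}(\pi)\le8\sqrt\gamma$ for large $n$.

Adding the three groups gives
\[
H(\pi)\le\beta(\kappa+2\tau)+17\sqrt\gamma\le\beta(\kappa)+2\varepsilon/3 .
\]
This holds outside an event of probability $e^{-\Omega(\Lambda)}$, where the implied constant depends only on $\varepsilon$ and $\kappa$. The comparison of $H$ with $\widetilde{\operatorname O}/D$ in Section~\ref{sec-pre} completes the proof.
\end{proof}

\appendix
\section{Tail estimates and complementary proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem-var}]
Talagrand's inequality \cite{Tal} states that a convex $R$-Lipschitz function of independent variables in $[-1,1]$ differs from its median by at least $x$ with probability at most $4e^{-x^2/(16R^2)}$. The operator norm of $\Gamma$ is at most $R$, so this applies to $\|\Gamma B\|$. In particular, the median is within $O(R)$ of $(\Eb\|\Gamma B\|^2)^{1/2}=\sqrt q\,\|\Gamma\|\le Rn\sqrt q$. So the first bound fails with probability $e^{-\Omega(n^2q)}$.

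Given $\Gs$, the sum $\sum_eA_e^2(\Gamma B)_e^2$ has independent terms in $[0,R^2]$ and mean $q\|\Gamma B\|^2$. When the first bound holds, Bernstein's inequality shows that the second fails with probability $e^{-\Omega(n^2q^2)}$. Finally, $n^2q^2\gg\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-mart}]
Let $\lambda=\pm\sqrt{2z/w}\,D/(n^2q^2)$, which is $o(1)$. The conditional mean of $1+\lambda b_eA_e$ is $1+\lambda b_e\mu_e\le e^{\lambda b_e\mu_e}$. So the positive variable $\prod_{e\in F}(1+\lambda b_eA_e)e^{-\lambda b_e\mu_e}$ has expectation at most $1$. Its logarithm is at least
\[
\lambda\ip{A-\mu}b_F-\big(\tfrac12+o(1)\big)\lambda^2n^2q^2\vv(b\mathbf 1_F).
\]
On the event in the lemma this is at least $(z-o(1))\Lambda$ for one choice of sign. Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-adm}]
The array $B^\rho\mathbf 1_F$ equals $\Gamma B$, where $\Gamma$ has row and column sums at most $1$ and $\|\Gamma\|^2\le|F|$. Apply Lemma~\ref{lem-var}, and Lemma~\ref{lem-mart} for the trivial reading, with $z=3$ and $w=|F|/n^2+2\xi$. Take a union bound over the $e^{(1+o(1))\Lambda}$ choices of $(\rho,F)$, and let $\xi\to0$ slowly. This gives (A1).

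A binomial variable $X$ satisfies $\Pb[X\ge2\Eb X+x]\le e^{-x}$. There are $(n+1)^n$ sequences $I_1,\dots,I_n$ of disjoint subsets of $[n]$, and at most $n^{2f}$ sets $F\subset\Pc$ of size $f$. So with probability $1-e^{-(2-o(1))\Lambda}$, all of them satisfy
\begin{equation}\label{eq-blocks}
\sum_{uv\in F}\ \sum_{i\in I_u,\,j\in I_v}\Gs_{ij}\le2p\sum_{uv\in F}|I_u||I_v|+3|F|\log n+3\Lambda .
\end{equation}
Fix such a $\Gs$, and let $P$ and $(h_u)$ be given. Select each $u$ independently with probability $1/h_u$. Let each selected $u$ claim each $i$ independently with probability $h_uP_{ui}/8$. Let $I_u$ be the set of vertices claimed by $u$ and by no one else.

For $u\ne v$ and $i\ne j$, the probability that $u$ claims $i$ and $v$ claims $j$ is $P_{ui}P_{vj}/64$. Given this, the probability that $u$ claims $j$ or $v$ claims $i$ is at most $1/4$. The probability that a third vertex claims $i$ or $j$ is also at most $1/4$. Hence
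\[
P_{ui}P_{vj}/128\le\Pb[i\in I_u,\ j\in I_v]\le P_{ui}P_{vj}.
\]
Apply \eqref{eq-blocks} to the pairs of a set $F$ that have both endpoints selected, and take expectations. This gives (A2) for $a=\mathbf 1_F$. The general case follows by taking convex combinations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-reg}]
Write $\ip\mu b=\ip Ab_F-\ip{A-\mu}b_F$. If $b$ is a function of $\Gs$, Lemma~\ref{lem-mart} bounds both terms, the first through the trivial reading.

For (R1), take $b=B^\rho\mathbf 1_{\partial T}$, $z=3$ and $w=|T|/n+2\xi$. Use Lemma~\ref{lem-var} and a union bound over $(\rho,T)$, and note that $2\sqrt6<5$. Then let $\xi\to0$ slowly.

For (R2), fix an integer $R\ge2$. Let $\mathcal M$ be the set of $n\times n$ zero-one matrices with row and column sums at most $R$. Then $|\mathcal M|\le(n+1)^{Rn}$. For $M,M'\in\mathcal M$, the array $MBM'^\top$ equals $\Gamma B$ with $\Gamma_{uv,ij}=M_{ui}M'_{vj}+M_{uj}M'_{vi}$ for $u<v$. The row and column sums of $\Gamma$ are at most $2R^2$, and $\|\Gamma\|^2\le R^2n^2$. Take $w=2R^2$ and $z=4R$. With probability at least $1-e^{-2\Lambda}$,
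\[
|\ip\mu{MBM'^\top}|\le8R^{3/2}D\qquad\text{for all }M,M'\in\mathcal M .
\]
For large $n$, the matrix $RP$ has entries in $[0,1]$ and row and column sums at most $R$. The incidence matrix of a bipartite graph is totally unimodular, so $RP$ lies in the convex hull of $\mathcal M$. By bilinearity, $|\ip\mu{PBP^\top}|\le8R^{-1/2}D$. Let $R\to\infty$ slowly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-norm}]
Put $m_e=p+\mu_e$ and
\[
Z=\prod_{e\in F}\Big(\frac{m_e}p\Big)^{G_e}\Big(\frac{1-m_e}{1-p}\Big)^{1-G_e}.
\]
Given $\Gs$ and $G_{F'}$, this is the likelihood ratio of $G_F$ with and without conditioning on $Y$. By Bayes' rule it is at most the reciprocal of the conditional probability of the observed value of $Y$. Hence $\Eb Z\le2^C$.

Let $s=\log2/(2\log(1/p))$, so that $s\le1/2$ and $p^s=2^{-1/2}$. The factor of $Z^{-s}$ at $e$ has conditional mean $f(m_e)$, where
\[
f(m)=m^{1-s}p^s+(1-m)^{1-s}(1-p)^s .
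\]
We have $f(p)=1$. For $m\in(0,1)$ with $m\ne p$,
\[
-\frac{f'(m)}{m-p}\ge(1-s)\frac{1-(p/m)^s}{m-p}\ge(1-s)\frac{1-p^s}{1-p}\ge\frac17,
\]
where the middle inequality uses the convexity of $m\mapsto(p/m)^s$. Thus $f(m)\le e^{-(m-p)^2/14}$ on $[0,1]$, and so $\Eb[Z^{-s}e^{\|\mu\|^2/14}]\le1$. The inequalities of Cauchy--Schwarz and Jensen give
\[
\Eb e^{\|\mu\|^2/28}\le(\Eb Z^s)^{1/2}\le2^{sC/2}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AMS} N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.} 58, 1999.
\bibitem{BMS} J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.} 28, 2015.
\bibitem{BGG} S. Bhamidi, D. Gamarnik and S. Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259.
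\bibitem{DM} A. D'Ascenzo and R. Michielan. Maximum edge overlap between independent random regular graphs. arXiv:2610.41735.
\bibitem{DDG} J. Ding, H. Du and S. Gong. A polynomial-time approximation scheme for the maximal overlap of two independent Erd\H{o}s--R\'enyi graphs. arXiv:2210.07823.
\bibitem{DGH} H. Du, S. Gong and R. Huang. The algorithmic phase transition of random graph alignment problem. \emph{Probab. Theory Related Fields}, 2025. arXiv:2307.06590.
\bibitem{Eld} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{GKW} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g} and L. Warnke. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450.
\bibitem{GRS} D. Gamarnik, M. Z. R\'acz and G. Schoenbach. Optimal hardness of online algorithms for large common induced subgraphs. arXiv:2605.03893.
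\bibitem{GHPS} S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
\bibitem{GGJL} M. G\"o\"os, T. Gur, S. Jain and J. Li. Quantum communication advantage in TFNP. arXiv:2411.03296.
\bibitem{HS} B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{Comm. Pure Appl. Math.} 78, 2025.
\bibitem{JKR} V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. \emph{STOC}, 2019.
\bibitem{KR} T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 2005.
\bibitem{PSSS} H. T. Pham, A. Sah, M. Sawhney and M. Simkin. A toolkit for robust thresholds. arXiv:2210.03064.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
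\bibitem{RSSY} A. Riazanov, A. Sofronova, D. Sokolov and W. Yuan. Searching for falsified clause in random $(\log n)$-CNFs is hard for randomized communication. arXiv:2507.12124.
\bibitem{ST} D. Saxton and A. Thomason. Hypergraph containers. \emph{Invent. Math.} 201, 2015.
\bibitem{SS} S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. \emph{J. Amer. Math. Soc.} 1, 1988.
\bibitem{Sto} W. F. Stout. \emph{Almost Sure Convergence}. Academic Press, 1974.
\bibitem{Tal} M. Talagrand. A new look at independence. \emph{Ann. Probab.} 24, 1996.
\bibitem{VM} V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory Probab. Appl.} 27, 1982.
\end{thebibliography}

\end{document}
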